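# Can More Components Lower the Separation That Gradient EM Needs to Learn Gaussian Mixtures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting extra components is the usual remedy when randomly initialized gradient EM fails on a Gaussian mixture. Zhang, Zhou, Xu, Fazel and Du showed that population hybrid EM can still fail at separation $d^{1/2-\epsilon}$. They assumed that one true weight is strictly largest and that the number $n$ of fitted components is at most a small power of the dimension $d$. They asked what happens for larger $n$ and for equal weights.

We prove that the algorithm fails at separation $c\sqrt d$ with up to $e^{cd}$ components, keeping a loss of order $d$ for exponentially many iterations. We also show that extra components can be harmful. For equal weights and polynomial $n$, the separation threshold has exact order $d^{1/4}(n/\sqrt{\log n})^{1-\sqrt3/2}$, until this quantity reaches order $\sqrt d$. For $d^{1.87}\le n\le e^{cd}$, the fit collapses to a single Gaussian whenever the true means have diameter at most $(1-\epsilon)\sqrt d$, whatever the weights.

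## 1 Introduction

The Expectation-Maximization (EM) algorithm [5] and its gradient variant are local methods, so their success depends on the starting point. We study how the number of randomly initialized components affects their ability to learn a Gaussian mixture model (GMM)
$$p^*(x)=\sum_{j=1}^m\pi_j^*\phi(\mu_j^*;x),$$
where $\phi(\mu;\cdot)$ is the density of $\mathcal N(\mu,I_d)$ and all $\pi_j^*>0$. Write $\Delta$ and $D$ for the smallest and the largest distance between two true means.

**The EM and gradient EM algorithms.** Both methods fit $p(x)=\sum_{i=1}^n\pi_i\phi(\mu_i;x)$. They compute the responsibilities $\psi_i(x)=\pi_i\phi(\mu_i;x)/p(x)$ and form
$$Q(\pi',\mu')=\mathbb E_{x\sim p^*}\sum_i\psi_i(x)\left(\log\pi_i'-\tfrac12\|x-\mu_i'\|^2\right).$$
EM maximizes $Q$. The hybrid method of Zhang et al. [14] maximizes $Q$ over the weights and takes one gradient step in the means.

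With $n=m$, random initialization can fail at arbitrarily large separation [7]. Zhou et al. [15] showed that logarithmic over-parameterization repairs this at a separation of order $\sqrt{dn}$. Zhang et al. [14] showed that the hybrid method succeeds at separation $10\sqrt d$ and can fail at separation $d^{1/2-\epsilon}$. Their lower bound requires $n=O(d^{\epsilon/15})$ and a unique largest true weight. This leaves the following question open.

> *Can a much larger model compensate for a smaller separation?*

We show that it cannot in the worst case, unless $n$ is exponential in $d$. For equal weights, enlarging the model even raises the separation that is needed.

### 1.1 Related Work

**Analysis of EM and gradient EM.** Xu, Fazel and Du [13] proved global convergence of over-parameterized gradient EM on a single Gaussian. Zhou et al. [15] treated separated mixtures, and Wang et al. [12] accelerated the local phase. Univariate EM with free weights is studied in [16]. Gepperth and Pfülb [6] observed collapse to one component in experiments with stochastic gradients.

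The closest work is [14]. We take three ideas from it:

- The closest initial point of each cluster becomes the only active one there.
- The point of the heaviest cluster then outruns the others.
- Components left behind are trapped.

The second mechanism is unavailable for equal weights. For large $n$ it is overtaken by a different one, based on random waiting times, which is the main subject of this paper.

**Separation requirements.** Locally, EM needs only separation of order $\sqrt{\log m}$ [8]. Dasgupta and Schulman [4] obtained a global guarantee at separation about $d^{1/4}$ for a two-round EM with pruning. That method takes full M-steps, and our lower bounds do not apply to it.

**Probabilistic tools.** In high dimension, unusually central sample points are the nearest neighbours of many others. This is known as hubness [10]. Our tie-breaking argument adapts the proofs of the isolation lemma [9] and of the winner-gap bound of Beier and Vöcking [2].

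## 2 Preliminaries

We represent a sample as $x=\mu_J^*+Z$, where $J\sim\pi^*$ and $Z\sim\mathcal N(0,I_d)$ are independent. The symbols $\mathbb P$ and $\mathbb E$ refer to $(J,Z)$ with the initialization fixed, and $\mathbb E_j$ conditions on $J=j$. A prime marks the next iterate.

**Algorithm 1 (population hybrid EM [14]).** Draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ independently from $p^*$ and set $\pi_i^{(0)}=1/n$. Then repeat
$$\pi_i'=\mathbb E\psi_i,\qquad \mu_i'=\mu_i+\eta\,\mathbb E[\psi_i\,(x-\mu_i)].$$

With $\bar x_i=\mathbb E[\psi_ix]/\mathbb E\psi_i$, the mean update reads
$$\mu_i'=(1-\eta\pi_i')\mu_i+\eta\pi_i'\,\bar x_i.\tag{1}$$
Thus a component moves at a speed proportional to its weight. The loss is $\mathcal L=D_{\rm KL}(p^*\|p)$, and $\mathcal L^{(t)}$ is its value at iteration $t$. The following standard facts are proved in Appendix A.

**Lemma 1.** Let $0<\eta\le1$.

(a) $\mathcal L^{(t)}$ is nonincreasing in $t$.

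(b) (Level-one inequality.) If $0\le f\le1$, then $\|\mathbb E[fZ]\|\le\mathbb Ef\sqrt{2\log(1/\mathbb Ef)}$. The same holds for $\mathbb E_j$.

(c) Let $r_i=\|\mu_i-\mu_j^*\|$ and suppose $G=r_k-r_i>0$. With $s=G/(2r_k+2r_i)$,
$$\mathbb E_j\psi_k\le\pi_i^{-1/2}e^{-G^2/8},\qquad \mathbb E_j\log(1+\psi_k/\psi_i)\le s^{-1}\pi_i^{-1/2}e^{-G^2/8}.$$

## 3 Main results

Fix $m\ge2$, the true weights $\pi^*$, and $\delta,\epsilon\in(0,1)$. The positive constants $c,C,d_0$ below depend only on these. Probabilities in the statements refer to the initialization. Define
$$L=\log n,\qquad\beta=2-\sqrt3,\qquad\tau=\frac{(n/\sqrt L)^{\beta}}{\sqrt d},\qquad\Delta_*=\sqrt{\tau d}=d^{1/4}\Big(\frac n{\sqrt L}\Big)^{1-\sqrt3/2}.$$
Let $V=\min_y\sum_j\pi_j^*\|\mu_j^*-y\|^2$ be the variance of the true means.

### 3.1 A Separation Lower Bound at $c\sqrt d$ for Exponentially Many Components

**Theorem 1.** Suppose $\pi_1^*>\max_{j\ge2}\pi_j^*$. There are $c$ and $d_0$ such that, whenever
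$$d\ge d_0,\qquad \frac{\log(2m/\delta)}{\pi_{\min}^*}\le n\le e^{cd},$$
some $\Delta\in[c\sqrt d,\sqrt d]$ has the following property. If all pairwise distances between the true means equal $\Delta$ and $0<\eta\le(\log d)^{-3}$, then with probability at least $1-\delta$,
$$\mathcal L^{(t)}\ge\frac{1-\pi_1^*}5\,\Delta^2\qquad\text{for all }t\le e^{d/10}/\eta.$$

**Remark.** For $\delta=1/m$, our lower bound on $n$ follows from the one assumed in [14], and the probabilities agree. The other parameters compare as follows.

| | Main theorem of [14] | Theorem 1 |
|---|---|---|
| Separation | $d^{1/2-\epsilon}$ | $\Omega(\sqrt d)$ |
| Fitted components | $O(d^{\epsilon/15})$ | up to $e^{cd}$ |
| Step size | at most $n^{-10}d^{-0.6}$ | at most $(\log d)^{-3}$ |
| Loss | $\Omega(1)$ | $\Omega(d)$ |
| Iterations | $e^{d/100}/\eta$ | $e^{d/10}/\eta$ |

The dimension condition of [14] is explicit in the true weights, whereas we do not compute $d_0$. Theorem 1 is proved in Appendix C.

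### 3.2 Collapse for Arbitrary Weights and Means

The core of the argument is the next theorem. It applies to all weights and to every configuration of means of small enough diameter.

**Theorem 2.** There are $c$ and $d_0$ such that the following holds. Suppose $d\ge d_0$ and
$$d^\epsilon\le n\le e^{cd},\qquad D\le\min\{c\Delta_*,\,(1-\epsilon)\sqrt d\},\qquad 0<\eta\le\min\{1,\,\tau/\log^2d\}.$$
Then with probability at least $1-\delta$,
$$\mathcal L^{(t)}\ge V/2-\log m-1\qquad\text{for all }t\le e^{\epsilon^2d/9}/\eta.$$

**Remark.** A single Gaussian already achieves loss at most $V/2$, so the other $n-1$ components gain only an additive constant. Since $1/(2\beta)=1+\sqrt3/2\approx1.866$, for $n\ge d^{1.87}$ the last two hypotheses reduce to $D\le(1-\epsilon)\sqrt d$ and $\eta\le1$. Theorem 2 is proved in Appendix B.

### 3.3 Matching Positive Results

**Theorem 3.** Suppose all true weights equal $1/m$. There are $C$ and $d_0$ such that the following holds. Suppose $d\ge d_0$, $n\ge m\log(2m/\delta)$, and
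$$C(\Delta_*+d^{1/4}\log d)\le\Delta\le D\le\sqrt d,\qquad0<\eta\le\Delta^2/(d\log^2d).$$
Then with probability at least $1-\delta$, we have $\mathcal L^{(t)}\le1/d$ for all $t\ge3m\log d/\eta$.

**Remark.** Take equal weights and equidistant means, with $n\ge d^\epsilon$, $\Delta_*=o(\sqrt d)$ and $\eta\le\tau/\log^2d$. Theorems 2 and 3 then locate the separation threshold at $\Theta(\Delta_*)$, which increases with $n$. They also show that at separation $0.9\sqrt d$ with $\eta=(\log d)^{-3}$, the algorithm succeeds with $d^{1.86}$ components and fails with $d^{1.87}$.

Finally, an exponential upper limit on $n$ in Theorem 1 is necessary for a loss of order $d$.

**Proposition 4.** Let $D\le\sqrt d$, $n=\lceil(2/\epsilon)^d\rceil$, $0<\eta\le(\log d)^{-3}$ and $t=\lceil3\epsilon^{-2}\log(2/\epsilon)\rceil$. Then $\mathcal L^{(t)}\le\epsilon^2d$ with probability tending to one as $d\to\infty$.

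Both results are proved in Appendix D.

## 4 Proof sketch of Theorems 1 and 2

This section is informal. Time is measured as $\eta t$.

### 4.1 Initialization

Component $i$ starts at distance $\sqrt d-u_i$ from the mean that generated it, where $u_i$ is nearly $\mathcal N(0,1/2)$. A sample from that cluster goes to the component maximizing $X_i+u_i$, where the $X_i$ are nearly independent standard Gaussians.

This maximum is about $\sqrt{3L}$, while the largest $u_i$ is only about $\sqrt L$. The heaviest fitted component, which we call the leader, therefore has weight about $e^{-(\sqrt3-1)^2L/2}=n^{-\beta}$. An isolation argument shows that it beats the runner-up by a constant factor.

### 4.2 Stage 1

A component that moves inward gains weight and so speeds up. We show that the largest weights approximately follow the decoupled equations
$$\dot\pi_i=(\sqrt3-1)\sqrt{dL}\,\pi_i^2.$$
Their solutions blow up after a time of order $\tau$. The leader's constant-factor advantage thus becomes a head start of order $\tau$ over every other component, including those in other clusters.

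### 4.3 Stage 2

The leader now owns its cluster and moves at speed of order $\sqrt d$. In time about $D^2/d$ it becomes the closest component to every true mean. If $D^2/d\le c\tau$, this happens before any other component has moved appreciably.

### 4.4 Stage 3

The leader approaches the convex hull of the true means. All other weights become exponentially small, so those components stop. This gives Theorem 2, and also Theorem 1 when $\tau$ exceeds a small constant.

When $\tau$ is smaller, each cluster produces one active component almost at once. With equal weights these advance together, which gives Theorem 3. With a unique largest weight, one of them outruns the rest as in [14], which completes Theorem 1.

## 5 Conclusion

For population hybrid EM, sub-exponential over-parameterization does not lower the worst-case separation below order $\sqrt d$. For equal weights it raises the requirement from at most $O(d^{1/4}\log d)$ to at least $(1-\epsilon)\sqrt d$. We have not proved a matching lower bound for equal weights when $n=d^{o(1)}$. We also do not treat a growing number of true components or finite samples.

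## A Further Preliminaries

**Conventions.** For the three theorems we work along an arbitrary sequence of instances with $d\to\infty$, $L=o(d)$ and $D\le\sqrt d$. We show that the upper limit of the failure probability is less than $\delta$. This suffices: if no choice of $d_0$ and of the constant in $n\le e^{cd}$ worked, the counterexamples would form such a sequence.

Implied constants depend only on $\pi^*,\delta,\epsilon$. Error terms are uniform over the indices, times and states considered, and for vectors they refer to the norm. A quantity is *negligible* if it is $(nd)^{-\omega(1)}$. An event is negligible if its $\mathbb P$-probability is. Put
$$\Gamma=d^{1/8}L^{3/8},\qquad\theta=\Gamma^2/\sqrt d.$$
Then $\sqrt{\log(nd)}\ll\Gamma\ll\sqrt d$ and $\theta=o(\sqrt L)$. If $n\le d^2$, then $\theta=o(1/\sqrt L)$. For any $n^{O(1)}$ fixed vectors $y$, all the bounds $|\langle Z,y\rangle|\le\Gamma\|y\|$ hold outside a negligible event.

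**Gaussian facts.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

- The hazard rate $\varphi(y)/\bar\Phi(y)$ is increasing, and lies in $[y,y+1]$ for $y\ge0$.
- (Isoperimetry [3].) If $A$ contains the $r$-neighbourhood of $A'$, then $\Phi^{-1}(\mathbb P(Z\in A))\ge\Phi^{-1}(\mathbb P(Z\in A'))+r$.
- (Slepian [11].) Let $X_1,\dots,X_N$ be jointly Gaussian standard normals with correlations at most $\varrho\in[0,1]$. Then $\max X_i$ stochastically dominates $\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\max_{1\le i\le N}\xi_i$, where the $\xi_i$ are independent standard normals.

*Proof of Lemma 1.* (a) The new weights maximize $Q$. By (1), $\mu_i'$ lies between $\mu_i$ and the maximizer $\bar x_i$. So $Q$ does not decrease, and the usual EM inequality [5] applies.

(b) For a unit vector $e$ and $\lambda>0$, Jensen's inequality gives $\exp(\lambda\mathbb E[f\langle Z,e\rangle]/\mathbb Ef)\le e^{\lambda^2/2}/\mathbb Ef$. Optimize over $\lambda$.

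(c) Put $y=\psi_k/\psi_i$. Since $s\le1/2$, we have $\psi_k\le y^s$ and $\log(1+y)\le y^s/s$. Given $J=j$, the variable $\log(\phi(\mu_k;x)/\phi(\mu_i;x))$ is Gaussian with mean $-G(r_k+r_i)/2$ and variance at most $(r_k+r_i)^2$. Hence $\mathbb E_jy^s\le\pi_i^{-s}e^{-G^2/8}$. ∎

Lemma 1(b) has two consequences. If $\mu_k$ is within $3\sqrt d$ of all true means, then
$$\|\mu_k'-\mu_k\|\le4\eta\sqrt d\,\max\{\pi_k',e^{-d/2}\}.\tag{2}$$
The same bound holds for the contribution of a single source $j$, with $\mathbb E_j\psi_k$ in place of $\pi_k'$. Also, in every case,
$$\|\mu_k'-\mu_j^*\|\le(1-\eta\pi_k')\|\mu_k-\mu_j^*\|+\eta\pi_k'\Big(D+\sqrt{2\log(1/\pi_k')}\Big).\tag{3}$$

**Notation.** Write $\mu_i^{(0)}=\mu^*_{h(i)}+z_i$, where $h(i)$ is the true component that generated the point, and let $S_j=\{i:h(i)=j\}$. The *displacement* of $i$ is $\|\mu_i-\mu_i^{(0)}\|$. Define
$$e_i=\frac{z_i}{\|z_i\|},\qquad u_i=\sqrt d-\|z_i\|,\qquad v_i=\sqrt d-\|\mu_i-\mu_{h(i)}^*\|,\qquad X_i=\langle Z,e_i\rangle.$$
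Finally, let $U=\sqrt{\log(n/\sqrt L)}$ and $\kappa=(\sqrt3-1)U$. Then $e^{\kappa^2/2}=\tau\sqrt d$ and $\bar\Phi(\kappa)\asymp1/(\tau\sqrt{dL})$.

**Lemma 2 (initialization).**

(a) With probability $1-o(1)$, all $|u_i|\le2\sqrt{\log(nd)}$, and $|\langle e_i,y\rangle|\le\Gamma\|y\|/\sqrt d$ whenever $y$ is some $e_k$ with $k\ne i$ or a difference of true means.

(b) If $n\to\infty$, the following hold with probability $1-o(1)$:

- both $\max u_i$ and $\max|u_i|$ equal $(1+o(1))\sqrt L$;
- each $S_j$ has at least $n^{2/3-o(1)}$ indices with $u_i\ge\sqrt{L/3}$;
- $\sum_i\exp(2\sqrt{L/3}\,u_i)\le n^{4/3+o(1)}$;
- the set $F=\{i:u_i\ge0.9\sqrt L\}$ has at most $n^{1/5}$ elements.

(c) Let $n\le d^2$. Let $\ell_j$ maximize $u_i$ over $S_j$. Let $Y_j$ be the third largest value of $X_i+u_i$ over $S_j$, or $-\infty$ if $|S_j|<3$. There is a constant $B\ge1$ such that, with probability at least $1-\delta/4$, for every nonempty $S_j$,
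$$|u_{\ell_j}-U|\le B/\sqrt L,\qquad u_{\ell_j}-u_k\ge1/(B\sqrt L)\quad(k\in S_j\setminus\{\ell_j\}),\tag{4}$$
$$\mathbb P\big(\max_i(X_i+u_i)\le\sqrt3U+B/\sqrt L\big)\ge1/2,\tag{5}$$
$$\mathbb E\exp\big(\min\{L,\sqrt L(\sqrt3U-Y_j)_+\}\big)\le B.\tag{6}$$

*Proof.* Part (a) follows from Gaussian concentration, the bound $2e^{-ds^2/2}$ on the probability that a coordinate of $e_i$ exceeds $s$ in absolute value, and a union bound.

By Stirling's formula and a Taylor expansion of the chi density, $u_i$ has density
$$\frac1{\sqrt\pi}\exp\big(-u^2+O((1+|u|^3)/\sqrt d)\big)\qquad(|u|\le\sqrt d/2).$$
For fixed $a>0$, each tail beyond $\pm a\sqrt L$ therefore has probability $n^{-a^2+o(1)}$. Binomial concentration gives the first, second and fourth items of (b). The expectation of $e^{2\sqrt{L/3}u_i}\mathbf 1\{|u_i|\le2\sqrt L\}$ is $n^{1/3+o(1)}$, so Markov's inequality gives the third.

For (c), first let $n$ be fixed. The $u_i$ converge in law to independent Gaussians, and the left side of (6) is at most $n$, so a large $B$ works.

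Now let $n\to\infty$. The density formula shows that the points $\sqrt L(u_i-U)$, $i\in S_j$, converge on each half-line $[y_0,\infty)$ to a Poisson process with intensity proportional to $e^{-2y}dy$. This gives (4).

Next, average over the initialization with $Z$ fixed. Outside a negligible event, $|\|Z\|-\sqrt d|\le\log d$. The triples $(h(i),u_i,X_i)$ are then i.i.d. with independent entries. The density of $X_i$ is proportional to $(1-y^2/\|Z\|^2)^{(d-3)/2}$, and equals $(1+o(1))\varphi(y)$ for $|y|\le\log d$. Hence $X_i+u_i$ exceeds $y$ with probability $(1+o(1))\bar\Phi(\sqrt{2/3}\,y)$, up to a negligible error.

Let $0\le y\le L$. We have $\bar\Phi(\sqrt2U)\asymp1/n$. By the hazard-rate bound, $X_i+u_i$ exceeds $\sqrt3U+y/\sqrt L$ with probability $O(e^{-y/3}/n)$, and exceeds $\sqrt3U-y/\sqrt L$ with probability $\Omega(e^{y/3}/n)$.

The first estimate, a union bound and Markov's inequality give (5). By the second, $Y_j<\sqrt3U-y/\sqrt L$ has probability at most $4\exp(-\Omega(e^{y/3}))$. So the left side of (6) has bounded average over the initialization, and Markov's inequality gives (6). ∎

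From now on we assume Lemma 2(a). For $|\lambda|\le1$ and any difference $y$ of true means, it gives
$$\|\lambda z_k+y\|^2=\lambda^2\|z_k\|^2+\|y\|^2+O(\Gamma\|y\|).\tag{7}$$
For $k\ne i$, the variable $X_k^{(i)}=X_k-\langle e_i,e_k\rangle X_i$ is independent of $X_i$ and has variance at most one. It equals $X_k+O(\theta)$ outside a negligible event.

Define the *score* of a component and its approximation by
$$\sigma_k=\frac{\log\pi_k+\langle Z,\mu_k-\mu_J^*\rangle+\frac12(d-\|\mu_k-\mu_J^*\|^2)}{\sqrt d},\qquad\hat\sigma_k=\frac{\log\pi_k}{\sqrt d}+X_k+v_k.$$
Then $\psi_k$ is proportional to $e^{\sqrt d\sigma_k}$. In particular, $\psi_k$ is negligible if another score exceeds $\sigma_k$ by $\theta$.

**Lemma 3.** Outside a negligible event, every $k$ with displacement at most $\Gamma$ satisfies
$$\sigma_k\le\hat\sigma_k-\frac{\|\mu_{h(k)}^*-\mu_J^*\|^2}{4\sqrt d}+O(\theta).$$
If $J=h(k)$, then $\sigma_k=\hat\sigma_k+O(\theta)$.

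*Proof.* Write $\mu_k-\mu_J^*=\nu+y$, with $y=\mu^*_{h(k)}-\mu_J^*$ and $\nu=\sqrt de_k+O(\Gamma)$. Then $\langle Z,\nu\rangle=\sqrt dX_k+O(\Gamma^2)$ and $(d-\|\nu\|^2)/2=\sqrt dv_k+O(\Gamma^2)$. The remaining terms are
$$\langle Z-\nu,y\rangle-\|y\|^2/2\le O(\Gamma)\|y\|-\|y\|^2/2\le O(\Gamma^2)-\|y\|^2/4,$$
and they vanish when $y=0$. ∎

## B Proof of Theorem 2

Here $n\ge d^\epsilon$, so negligible means $n^{-\omega(1)}$. Call an initialization *good* if it satisfies Lemma 2(a) and (b).

### B.1 Initialization Analysis

Fix a good initialization and an index $\ell$, the *leader*. The other indices are *rivals*. We allow states $(\pi,\mu)$ whose weights lie in $(0,1]$ but need not sum to one.

- A state is *regular* if all $\pi_k\ge e^{-\Gamma^2}$, every rival has displacement at most $1$, and the leader has displacement at most $20\sqrt L$.
- A regular state is *early* if the leader has displacement at most $\sqrt L/100$.

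Both sets are convex in the coordinates $(\Lambda,\mu)$, where $\Lambda=\log\pi$. Put $\kappa_k=\sqrt{3L}-v_k$. In an early state, $0.72\sqrt L\le\kappa_k\le2.75\sqrt L$.

**Lemma 4.**

(a) Suppose all rivals have displacement at most $1$, and the rivals in $S_j$ have weight at least $e^{-\Gamma^2}$. Let $k$ have displacement at most $\Gamma$. Given $J=j$ and outside a negligible event, $\psi_k$ is negligible unless
$$X_k\ge\kappa_k+\|\mu^*_{h(k)}-\mu_j^*\|^2/(4\sqrt d)-o(\sqrt L).$$

(b) In a regular state, $n^{-O(1)}\le\mathbb E\psi_k\le\exp(-(\kappa_k)_+^2/2+o(L))$. The upper bound is attained up to a factor $e^{o(L)}$ for $k=\ell$, and for every $k$ if the state is early.

(c) In a regular state, $\bar x_k=\mu^*_{h(k)}+o(\sqrt d)$. Hence $\bar x_k-\mu_k=\sqrt d(-e_k+o(1))$.

*Proof.* (a) Consider the $N\ge n^{2/3-o(1)}$ rivals in $S_j$ with $u_i\ge\sqrt{L/3}$, and apply Slepian's inequality with $\varrho=\Gamma/\sqrt d$. The event $\xi_0<-\Gamma$ is negligible, and $\sqrt\varrho\,\Gamma=o(\sqrt L)$. For $y=(1-L^{-1/4})\sqrt{2\log N}$, the event $\max\xi_i\le y$ has probability at most
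$$\exp(-N\bar\Phi(y))\le\exp(-e^{\Omega(L^{3/4})}).$$
So outside a negligible event, one of these rivals has score at least
$$\sqrt{4L/3}+\sqrt{L/3}-o(\sqrt L)=\sqrt{3L}-o(\sqrt L).$$
Now apply Lemma 3 to $k$.

(b) The upper bound follows from (a). For the lower bounds, fix $i$. Chernoff's bound with parameter $2\sqrt{L/3}$ and Lemma 2(b) show that, with probability $1-o(1)$,
$$\max_{k\ne i}(X_k^{(i)}+u_k)\le\sqrt{3L}+o(\sqrt L).\tag{8}$$
If $i\ne\ell$, also require $X_\ell^{(i)}\le\sqrt L/2$, which has probability $1-o(1)$. These events are independent of $X_i$.

On them, outside a negligible event, all scores other than $\sigma_i$ are at most $O(\sqrt L)$. If $i=\ell$ or the state is early, they are at most $\sqrt{3L}+o(\sqrt L)$. Given $J=h(i)$, we have $\psi_i\ge1/2$ once $X_i+v_i$ exceeds the relevant bound by a large multiple of $\theta$. The Gaussian tail of $X_i$ gives the claims.

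(c) Consider the law $\psi_k\,d\mathbb P/\mathbb E\psi_k$. By (a), (b) and $X_k\le\Gamma$, under this law
$$\|\mu_{h(k)}^*-\mu_J^*\|^2=O(\Gamma\sqrt d)=o(d)$$
except with negligible probability. By Lemma 1(b), the mean of $Z$ under this law has norm $O(\sqrt L)$. ∎

The next lemma shows that the large weights evolve almost independently of each other. Put $\zeta=\sqrt{L/d}=o(1)$.

**Lemma 5.** Suppose an early state moves with velocity $(\dot\Lambda,\dot\mu)$, where $\dot\mu_k=s_k(-e_k+o(1))$ and $s_k\ge0$. Then the derivative of $\log\mathbb E\psi_i$ is
$$\kappa_is_i+o(\sqrt L)\|s\|_\infty+O(\sqrt L)\max_{k\notin F}s_k+O(\zeta)\|\dot\Lambda\|_\infty.$$

*Proof.* For $k\ne i$ put $P_{ik}=\sqrt d\,\mathbb E[\psi_i\psi_k]/\mathbb E\psi_i$. We first show that
$$\sum_{k\ne i}P_{ik}=\kappa_i+o(\sqrt L),\qquad\sum_{k\in F\setminus\{i\}}P_{ik}=o(1).\tag{9}$$
Since $\langle e_i,\mu_i-\mu_k\rangle=\sqrt d+O(\Gamma)$, the derivative of $\psi_i(x)$ in the direction $e_i$ is
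$$\partial_{e_i}\psi_i=\sum_{k\ne i}\psi_i\psi_k\langle e_i,\mu_i-\mu_k\rangle=(1+o(1))\sqrt d\,\psi_i(1-\psi_i).\tag{10}$$
Gaussian integration by parts gives
$$\sum_{k\ne i}P_{ik}=(1+o(1))\,\mathbb E[X_i\psi_i]/\mathbb E\psi_i.$$
This ratio is at least $\kappa_i-o(\sqrt L)$ by Lemma 4(a). It is at most $\kappa_i+o(\sqrt L)$ by Lemmas 1(b) and 4(b). This proves the first part of (9).

By (10), the integral of $\psi_i(1-\psi_i)$ along any line parallel to $e_i$ is at most $2/\sqrt d$. By Lemma 4(a), up to a negligible error we may restrict $\mathbb E[\psi_i\psi_k]$ to the event
$$X_i\ge\kappa_i-o(\sqrt L),\qquad X_k^{(i)}\ge\kappa_k-o(\sqrt L).$$
Bound $\psi_k$ by $1-\psi_i$ and integrate over $X_i$ first. This gives
$$\sqrt d\,\mathbb E[\psi_i\psi_k]\le\exp(-\kappa_i^2/2-\kappa_k^2/2+o(L)).$$
Since $\kappa_k\ge0.72\sqrt L$, Lemma 4(b) gives $P_{ik}\le n^{-1/4}$. As $|F|\le n^{1/5}$, the second part of (9) follows.

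Finally, $\dot\psi_i=\sum_{k\ne i}\psi_i\psi_k(a_i-a_k)$, where $a_k=\dot\Lambda_k+\langle\dot\mu_k,x-\mu_k\rangle$. Outside a negligible event,
$$\langle\dot\mu_k,x-\mu_k\rangle=(1+o(1))\sqrt d\,s_k.$$
By Cauchy–Schwarz, the exceptional event contributes a negligible multiple of $\|s\|_\infty$ to these terms. Take expectations and use (9). ∎

Let $t_0=0$ if $n\le d^2$, and $t_0=\lceil\log d\rceil$ otherwise. Let $\tilde\Lambda^{(t)}$ be the log-weights obtained by running only the weight update, with the means frozen at their initial positions. Put $\gamma=\delta/400$ and
$$f_i=\tilde\Lambda_i^{(t_0+1)}-\max_{k\ne i}\tilde\Lambda_k^{(t_0+1)}.$$

**Lemma 6 (isolation).** With probability at least $1-\delta/4-o(1)$, the initialization is good and some index $\ell$ has $f_\ell\ge2\gamma$ and $u_\ell=(1+o(1))\sqrt L$.

*Proof.* For a good initialization, Lemma 4(b) shows inductively that all frozen states are early. It also shows that $f_i\ge0$ forces $u_i=(1+o(1))\sqrt L$, and hence $i\in F$.

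Let $A_i$ be the event that the initialization is good and $0\le f_i<2\gamma$. Condition on everything except $u_i$. Suppose some value of $u_i$ realizes $A_i$, and take it as the reference initialization, with leader $i$.

Now vary $u_i$ over $I=[0.996\sqrt L,1.004\sqrt L]$. All frozen states remain early relative to the reference, and $\mu_i$ moves with velocity $-e_i$. By Lemma 5 and induction on $t$, the derivatives of $\tilde\Lambda^{(t)}$ are bounded by $4\sqrt L$. One more application shows that $\tilde\Lambda_i^{(t_0+1)}$ has derivative $\kappa_i+o(\sqrt L)$, while the other coordinates have derivative $o(\sqrt L)$. Thus $f_i$ increases at rate at least $\sqrt L/2$ on $I$.

Let $u_*$ be the infimum of the values realizing $A_i$. These values lie in $[u_*,u_*+4\gamma/\sqrt L]$, whereas $f_i>0$ throughout $(u_*,u_*+1/\sqrt L]$. On $I$, the logarithmic derivative of the density of $u_i$ is at most $3\sqrt L$ in absolute value. After removing the conditioning, we obtain
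$$\Pr(A_i)\le4e^3\gamma\,\Pr(f_i>0).$$
The events $\{f_i>0\}$ are disjoint, so $\sum_i\Pr(A_i)\le4e^3\gamma<\delta/4$. ∎

### B.2 Stage 1 Analysis

Assume the conclusion of Lemma 6, and take its index $\ell$ as the leader. If $n\le d^2$, also assume Lemma 2(c). These assumptions fail with probability at most $\delta/2+o(1)$. The rest of the proof is deterministic.

Put $\bar\tau=\tau$ if $n\le d^2$, and $\bar\tau=n^{0.01}$ otherwise. In both cases,
$$\eta L=o(\bar\tau),\qquad\zeta=o(\bar\tau),\qquad D^2/d\le(c^2+o(1))\bar\tau.\tag{11}$$
Let $K=4/\gamma$. We say that the leader *holds* source $j$ if $\|\mu_\ell-\mu_j^*\|\le\sqrt d-10\sqrt L$.

**Lemma 7.** Suppose that at all times up to $t$ we have $\pi_\ell\ge1/n$ and every rival has displacement at most $K/\sqrt L$. Then every rival $k$ satisfies
$$\pi_k^{(t+1)}=O\big(1/(\bar\tau\sqrt{dL})\big).$$
The implied constant does not depend on $c$. Moreover, any source $j$ held at some time up to $t$ is held at time $t$, and then $\mathbb E_j\psi_k\le n^{-7}$.

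*Proof.* A held source remains held by (3), because $D+\sqrt{2L}\le\sqrt d-10\sqrt L$. By (7), every rival is at distance at least $\sqrt d-2\sqrt L$ from every true mean. For a held source, Lemma 1(c) therefore gives $\mathbb E_j\psi_k\le n^{1/2}n^{-8}$.

Suppose $j$ is not held at time $t$. We claim that each rival $i\in S_j$ has $\pi_i^{(t)}\ge n^{-O(1)}$. This is clear for $t=0$. Otherwise consider time $t-1$, when $j$ was not held either.

By (1) and Lemma 1(b), $\mu_\ell$ is within $\sqrt{2L}$ of the convex hull of $\mu_\ell^{(0)}$ and the true means. Hence $\|\mu_\ell-\mu_j^*\|\le3\sqrt d$ and $\langle e_i,\mu_\ell-\mu_j^*\rangle=O(\Gamma)$. Given $J=j$ and outside a negligible event,
$$\sigma_\ell\le d^{-1/2}\langle Z-X_ie_i,\mu_\ell-\mu_j^*\rangle+10\sqrt L+O(\theta).$$
The first term has variance at most $9$ and is independent of $X_i$. By induction on time, $\pi_i^{(t-1)}\ge e^{-\Gamma^2}$. The argument following (8) now gives $\mathbb E_j\psi_i\ge n^{-O(1)}$, with an exponent independent of $t$. This proves the claim.

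If $n>d^2$, Lemma 4(a) at time $t$ gives $\mathbb E_j\psi_k\le n^{-\beta+o(1)}$. This suffices because $\beta>0.26$.

If $n\le d^2$, then $\theta=o(1/\sqrt L)$. By Lemma 3, given $J=j$ and outside a negligible event, $\psi_k$ is negligible unless
$$X_k+u_k\ge\max_{i\in S_j\setminus\{k,\ell\}}(X_i^{(k)}+u_i)-(2K+1)/\sqrt L.$$
Integrate over $X_k$ and use (4). Up to a negligible error,
$$\mathbb E_j\psi_k\le\mathbb E\,\bar\Phi\big(Y_j-U-(2K+B+2)/\sqrt L\big).$$
The hazard-rate bound and $\bar\Phi(\kappa)\ge1/n$ give $\bar\Phi(\kappa-y)\le\bar\Phi(\kappa)\exp(\min\{L,\sqrt Ly_+\})$ for every $y$. By (6), the last expectation is at most $Be^{2K+B+2}\bar\Phi(\kappa)=O(1/(\tau\sqrt{dL}))$. ∎

**Lemma 8.** There is a finite time $t_2$ at which the leader holds source $h(\ell)$. Up to that time, $\pi_\ell\ge1/n$ and all rivals have displacement at most $3/(\gamma\sqrt L)$.

*Proof.* Define
$$s_k^{(t)}=\eta\sqrt d\,\pi_k^{(t+1)},\qquad g^{(t)}=\Lambda^{(t+1)}-\Lambda^{(t)},\qquad W_t=\sum_{t_0\le r<t}s_\ell^{(r)}.$$
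By Lemma 4(c), the step of $\mu_k$ from a regular state is $s_k^{(t)}(-e_k+o(1))$. If states $t$ and $t+1$ are early, integrating Lemma 5 along the segment between them gives
$$\|g^{(t+1)}\|_\infty\le O(\sqrt L)\|s^{(t)}\|_\infty+O(\zeta)\|g^{(t)}\|_\infty.\tag{12}$$

*The first $t_0$ steps.* We show that at time $t_0$ all displacements are $o(1/\sqrt L)$, and
$$\|\Lambda^{(t_0+1)}-\tilde\Lambda^{(t_0+1)}\|_\infty=o(1),\qquad\zeta\|g^{(t_0)}\|_\infty=o(1).\tag{13}$$
Lemma 4(b) gives $\|g^{(0)}\|_\infty=O(L)$. This settles the case $n\le d^2$, where $t_0=0$ and $\zeta L=o(1)$.

If $n>d^2$, then inductively $s_k^{(t)}\le\sqrt d\,n^{-\beta+o(1)}\le n^{-0.01}$ for $t\le t_0$. This bounds the displacements. Iterating (12) gives $\|g^{(t_0)}\|_\infty=o(1)$. Lemma 5, applied between the frozen and the actual state, gives
$$\|\Lambda^{(t+1)}-\tilde\Lambda^{(t+1)}\|_\infty\le O(\sqrt L)\,t_0n^{-0.01}+O(\zeta)\|\Lambda^{(t)}-\tilde\Lambda^{(t)}\|_\infty.$$
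This proves (13).

Let $t_1$ and $t_2$ be the first times at which $W_t$ exceeds $\gamma\sqrt L/100$ and $10\sqrt L$, respectively. We argue by induction on $t<t_2$, assuming the stated displacement bound through time $t$. By Lemma 4, the states so far are regular, and they are early before $t_1$. Also,
$$v_\ell=\sqrt L+W_t+o(\sqrt L),\qquad\pi_\ell^{(t+1)}\ge n^{-\beta-o(1)}.\tag{14}$$

*The leader's advantage grows.* We claim that for $t_0\le t<t_1$ and every rival $k$,
$$\log\big(s_\ell^{(t)}/s_k^{(t)}\big)\ge\gamma+\tfrac\gamma2\sqrt L\,W_t.\tag{15}$$
At $t_0$, the left side is at least $2\gamma-o(1)$ by (13). Suppose (15) holds at all times $r\in[t_0,t)$. Indices outside $F$ have updated weight at most $n^{-0.34}$, so their steps are $o(s_\ell^{(r)})$. Lemma 5 then gives, for every $k$,
$$g_k^{(r+1)}=\bar\kappa_ks_k^{(r)}+o(\sqrt L)s_\ell^{(r)}+O(\zeta)\|g^{(r)}\|_\infty.$$
Here $\bar\kappa_k$ is the average of $\kappa_k$ along the segment, and $\bar\kappa_\ell\ge(\sqrt3-1-\gamma/100-o(1))\sqrt L$.

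There are two cases for a rival $k$.

- If $s_k^{(r)}\ge s_\ell^{(r)}/10$, then Lemma 4(b) and (14) give $\bar\kappa_k\le(\sqrt3-1+o(1))\sqrt L$. Also $s_k^{(r)}\le e^{-\gamma}s_\ell^{(r)}$.
- Otherwise, $\bar\kappa_ks_k^{(r)}\le0.28\sqrt L\,s_\ell^{(r)}$.

In both cases,
$$\bar\kappa_\ell s_\ell^{(r)}-\bar\kappa_ks_k^{(r)}\ge0.6\gamma\sqrt L\,s_\ell^{(r)}.$$
Summing (12) and using (13) gives $\zeta\sum_{t_0\le r<t}\|g^{(r)}\|_\infty=o(1)+o(\sqrt L)W_t$. The left side of (15) equals its value at $t_0$ plus $\sum_{t_0\le r<t}(g_\ell^{(r+1)}-g_k^{(r+1)})$. So (15) holds at time $t$.

For $t_1\le t<t_2$, we have $\kappa_\ell\le(\sqrt3-1-\gamma/100+o(1))\sqrt L$. Every rival still has $\kappa_k\ge(\sqrt3-1-o(1))\sqrt L$. Lemma 4(b) gives
$$s_k^{(t)}\le n^{-\gamma/200}s_\ell^{(t)}.\tag{16}$$

*The rivals barely move.* Call step $r$ *short* if $s_\ell^{(r)}\le1/\sqrt L$. We bound $\sum_{t_0\le r\le t}s_k^{(r)}$ in three parts.

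- By (15), the short steps before $t_1$ contribute at most $\int_0^\infty e^{-\gamma\sqrt Lw/2}dw=2/(\gamma\sqrt L)$. The factor $e^{-\gamma}$ absorbs the discretization error.
- By (16), the later short steps contribute at most $11\sqrt L\,n^{-\gamma/200}=o(1/\sqrt L)$.
- There are at most $10L+1$ other steps. By Lemma 7, each contributes $O(\eta/(\bar\tau\sqrt L))$. By (11), their total is $o(1/\sqrt L)$.

Hence the displacement bound holds at time $t+1$, which closes the induction.

By (14), $t_2$ is finite. By (1) and Lemma 4(c), each step before $t_2$ reduces $\|\mu_\ell-\mu^*_{h(\ell)}\|$ by at least $(1-o(1))s_\ell^{(t)}$, however long the step is. Therefore $v_\ell\ge(11-o(1))\sqrt L$ at time $t_2$. ∎

### B.3 Stage 2 Analysis

**Lemma 9.** If $c$ is small enough, there is a time $t_3$ at which $\pi_\ell\ge\pi^*_{\min}/2$, every rival has displacement at most $K/\sqrt L$, and
$$\max_j\|\mu_\ell-\mu_j^*\|\le\sqrt d-2\sqrt L-10\sqrt{\log(nd)}.\tag{17}$$

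*Proof.* From time $t_2$ on, as long as the rivals have displacement at most $K/\sqrt L$, Lemma 7 shows inductively that the leader holds $h(\ell)$ and $\pi_\ell'\ge\pi_{\min}^*/2$.

By (7), each distance $\|\mu_\ell-\mu_j^*\|$ starts below $\sqrt d+D^2/\sqrt d+O(\sqrt L)$. By (3), this bound still holds at $t_2$. After $t_2$, (3) shows that a distance above the right side of (17) decreases by at least $\eta\epsilon\pi_{\min}^*\sqrt d/4$ per step. A distance below that value stays below it.

Since $\log(nd)=O(L)$, we reach (17) at a time $t_3>t_2$ with
$$\eta(t_3-t_2)=O(D^2/d+\zeta+\eta).$$
By (2) and Lemma 7, a rival moves $O(\eta/(\bar\tau\sqrt L))$ per step. By (11), its total additional movement is $O(c^2+o(1))/\sqrt L$. For small $c$ this is at most $1/\sqrt L$. Since $3/\gamma+1\le K$, the displacement bound holds throughout. ∎

### B.4 Stage 3 Analysis

The next lemma does not require $n\ge d^\epsilon$. We use it again in Appendix C.

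**Lemma 10.** Suppose that at some time all fitted means are within $2\sqrt d$ of all true means, and some index $\ell$ has $\pi_\ell\ge1/(nd)$. Suppose also that $R=\min_{k\ne\ell,\,j}\|\mu_k-\mu_j^*\|$ satisfies
$$R\ge D+(\epsilon-o(1))\sqrt d,\qquad R\ge\max_j\|\mu_\ell-\mu_j^*\|+10\sqrt{\log(nd)}.$$
Then $\mathcal L^{(t)}\ge V/2-\log m-1$ for all $t\le e^{\epsilon^2d/9}/\eta$.

*Proof.* Follow the algorithm for $N=\lceil e^{\epsilon^2d/9}/\eta\rceil$ further steps, keeping $R$ fixed. Write $r=\max_j\|\mu_\ell-\mu_j^*\|$. We maintain three conditions:

- each $k\ne\ell$ has moved at most $1$ in this period;
- $\pi_\ell\ge1/(nd)$;
- $r\le R-10\sqrt{\log(nd)}$.

Under these conditions, Lemma 1(c) gives, for $k\ne\ell$,
$$\pi_k'\le\sqrt{nd}\,e^{-(R-1-r)^2/8}\le(nd)^{-10}.$$
Thus $\pi_\ell'\ge1/2$, and (3) gives $(r'-D-2)_+\le(1-\eta/2)(r-D-2)_+$. This preserves the last two conditions.

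After $\lceil2\log d/\eta\rceil$ steps we have $r\le D+3$, and by (2) the other means have moved $o(1)$. From then on, $\pi_k'\le e^{-(\epsilon^2/8-o(1))d}$ for $k\ne\ell$. Their movement in the remaining steps is therefore also $o(1)$. This preserves the first condition.

After the $N$ steps, the second bound in Lemma 1(c) gives
$$\mathbb E[-\log\psi_\ell]\le\sum_{k\ne\ell}\mathbb E\log(1+\psi_k/\psi_\ell)=o(1).$$
We have $p(x)\le\phi(\mu_\ell;x)/\psi_\ell(x)$ and $p^*(x)\ge\pi_J^*\phi(\mu_J^*;x)$. Consequently,
$$\mathcal L\ge\tfrac12\sum_j\pi_j^*\|\mu_\ell-\mu_j^*\|^2-\log m-o(1).$$
By Lemma 1(a), this lower bound holds at all earlier times as well. ∎

*Proof of Theorem 2.* At time $t_3$, (7) gives $R\ge\sqrt d-2\sqrt L$ and shows that all means are within $2\sqrt d$ of all true means. Together with Lemma 9, this verifies the hypotheses of Lemma 10. ∎

## C Proof of Theorem 1

### C.1 One Active Component per Cluster

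Assume that $n\le d^2$, that every $S_j$ is nonempty, and that Lemma 2(a) and (c) hold. If $n\ge\log(2m/\delta)/\pi_{\min}^*$, the last three assumptions fail with probability at most $3\delta/4+o(1)$. For a sufficiently large constant $C_1$, put
$$T=C_1\big(\tau+d^{-1/2}\log^2d+\eta\log^{3/2}d\big),\qquad T'=\Delta^2/(100d).$$

**Lemma 11.** Suppose $T\le T'$. At every time $t\le T'/\eta$, and for every $j$:

(i) $\pi_{\ell_j}\ge d^{-3}$;

(ii) $\|\mu_k-\mu_j^*\|\ge\|\mu_{\ell_j}-\mu_j^*\|+\log d$ for all $k\notin S_j$;

(iii) if $\eta t\ge T$, the same inequality holds for all $k\ne\ell_j$.

By Lemma 1(c), $\mathbb E_j\psi_k$ is then negligible for the indices $k$ in (ii) and (iii).

*Proof.* By (2), all displacements are at most $4T'\sqrt d=0.04\Delta^2/\sqrt d$. Since $\Delta^2\ge100\sqrt d\log^2d$, we have $\Gamma=o(\Delta)$. By (7), an index $k\notin S_j$ starts at distance at least $\|z_k\|+0.3\Delta^2/\sqrt d$ from $\mu_j^*$. Together with Lemma 2(a), this proves (ii).

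We prove (i) by induction on time, for all clusters together, so we may treat responsibilities across clusters as negligible. Fix $j$, and write $\ell=\ell_j$ and $q_k=\mathbb E_j\psi_k$. If $S_j=\{\ell\}$, then $q_\ell=1-o(1)$ and we are done. Otherwise put
$$H=\min_{k\in S_j\setminus\{\ell\}}\big[(v_\ell-v_k)-(u_\ell-u_k)\big],\qquad G=\frac1{B\sqrt L}.$$
While $H<\log d$, we also maintain that $H\ge0$ and that all displacements in $S_j$ are $O(\sqrt L)H$. Then Lemma 3 applies on $S_j$. By (4), $v_\ell-v_k\ge G\gg\theta$ for the other members of $S_j$.

*A lower bound on $q_\ell$.* Let $A$ be the set of $Z$ on which $\hat\sigma_\ell\ge\hat\sigma_i+G/4$ for all $i\in S_j\setminus\{\ell\}$. Up to a negligible error, $q_\ell\ge\mathbb P(A)$.

By (5), the event $\max_{i\ne\ell}(X_i^{(\ell)}+u_i)\le\sqrt3U+(B+1)/\sqrt L$ has probability at least $1/3$. It is independent of $X_\ell$. Put $\kappa'=\kappa+(2B+2)/\sqrt L$. If this event holds and $X_\ell\ge\kappa'-H$, then $Z\in A$, outside a negligible event. Hence
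$$q_\ell\ge\tfrac14\bar\Phi(\kappa'-H)=\Omega(1/n).\tag{18}$$
This gives (i) at the next time.

*Comparison with another index.* Let $k\in S_j\setminus\{\ell\}$. Let $a$ be the unit vector along $e_\ell-e_k$, and let $\mathcal R=I-2aa^\top$ be the reflection exchanging $e_\ell$ and $e_k$. Define
$$A_k=\{Z:\ |\langle Z,a\rangle|\le\Gamma\text{ and }\hat\sigma_k\ge\hat\sigma_i-G/8\text{ for all }i\in S_j\}.$$
Up to a negligible error, $q_k\le\mathbb P(A_k)$. For $Z\in A_k$ and $i\ne k,\ell$,
$$\hat\sigma_\ell(\mathcal RZ)\ge\hat\sigma_k(Z)+G-O(\theta),\qquad\hat\sigma_k(\mathcal RZ)\le\hat\sigma_\ell(Z),\qquad\hat\sigma_i(\mathcal RZ)=\hat\sigma_i(Z)+O(\theta).$$
So at $\mathcal RZ$, the value $\hat\sigma_\ell$ exceeds all others in $S_j$ by at least $3G/4$. Each $\hat\sigma_i$ is $1$-Lipschitz in $Z$, so $A$ contains the $G/4$-neighbourhood of $\mathcal RA_k$. With $y=\Phi^{-1}(\mathbb P(A))$, isoperimetry gives $\mathbb P(A_k)\le\Phi(y-G/4)$.

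We deduce that
$$q_\ell-q_k=\Omega\Big(q_\ell\sqrt{\log(e/q_\ell)/L}\Big).\tag{19}$$
If $q_k\le q_\ell/2$, this follows from (18). Otherwise $q_\ell\le2/3$ and $\mathbb P(A)\asymp q_\ell$, so $-O(\sqrt L)\le y\le1$. In that range,
$$\Phi(y)-\Phi(y-G/4)=\Omega(\varphi(y)/\sqrt L),\qquad\varphi(y)=\Omega\big(q_\ell\sqrt{\log(e/q_\ell)}\big).$$
This proves (19).

*Growth of the lead.* For $k\in S_j$, Lemma 1(b) gives
$$\mu_k'-\mu_j^*=(1-\eta\pi_j^*q_k)(\mu_k-\mu_j^*)+O(\eta q_\ell\log d).$$
The negligible terms have been absorbed using (18). So $\mu_k$ moves $O(\eta\sqrt dq_\ell)$, and
$$v_k'-v_k=\eta\pi_j^*\sqrt d\,q_k+O(\eta q_\ell\Gamma).$$
Since $\Gamma=o(\sqrt{d/L})$, (19) and then (18) give
$$H'-H\ge\Omega(\eta\sqrt{d/L})\,q_\ell\sqrt{\log(e/q_\ell)}\ge\Omega(\eta\sqrt{d/L})\,e^{-(\kappa'-H)_+^2/2}.$$
The first inequality preserves the conditions on $H$ and on the displacements.

Cover $[0,\log d]$ by $O(\log^{3/2}d)$ intervals $[i/\sqrt L,(i+1)/\sqrt L)$. Measured as $\eta t$, the time that $H$ spends in interval $i$ is at most
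$$\eta+O(d^{-1/2})\exp\big((\kappa'-i/\sqrt L)_+^2/2\big).$$
We have $(\kappa'-s)^2\le\kappa'^2-\kappa's$ for $0\le s\le\kappa'$. Also $\kappa'\asymp\sqrt L$ and $e^{\kappa'^2/2}=O(\tau\sqrt d)$. Summing a geometric series bounds the total time by
$$O\big(\tau+(\eta+d^{-1/2})\log^{3/2}d\big)\le T.$$

Once $H\ge\log d$, all $q_k$ with $k\ne\ell$ are negligible. The distance from $\mu_\ell$ to $\mu_j^*$ then falls by $\Omega(\eta\sqrt d)$ per step. The other means in $S_j$ move by a negligible multiple of $\eta$. Hence (i) and (iii) persist. ∎

We need one more formula. Put $\lambda_k=\prod_{r=1}^t(1-\eta\pi_k^{(r)})$. By Lemma 1(b), $\|\mathbb E[\psi_kZ]\|\le\pi_k'\log d$ up to a negligible error. Iterating (1) therefore gives, for $\eta t\le d$,
$$\mu_k^{(t)}=y_k+\lambda_kz_k+O(\log d),\tag{20}$$
where $y_k$ lies in the convex hull of the true means. If $\mathbb E_j\psi_k$ has been negligible so far for all $j\ne h(k)$, we may take $y_k=\mu^*_{h(k)}$.

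### C.2 Completing the Proof

For equidistant means, $V=\frac12\big(1-\sum_j(\pi_j^*)^2\big)\Delta^2\ge\frac12(1-\pi_1^*)\Delta^2$. It therefore suffices to prove $\mathcal L^{(t)}\ge V/2-\log m-1$ for $t\le e^{d/10}/\eta$. Put
$$\rho=\pi_1^*-\max_{j\ge2}\pi_j^*,\qquad b=\rho/100,\qquad\tau_0=\rho b^2/(2000C_1).$$

**Case 1: $\tau>\tau_0$.** Then $n\ge d$ and $\eta\le\tau/\log^2d$ for large $d$. Let $c_2$ be the constant of Theorem 2 for $\epsilon=0.99$. That theorem applies with $\Delta=\min\{c_2\sqrt{\tau_0},0.01\}\sqrt d$, and $0.99^2/9>1/10$.

**Case 2: $\tau\le\tau_0$.** Then $n\le d^2$. Take $\Delta=b\sqrt d$, so that $T'=b^2/100$ and $T\le\rho T'/10$ for large $d$. Put $\ell=\ell_1$ and $t_*=\lceil2b^2/(\rho\eta)\rceil$.

We claim that for $T/\eta\le t\le t_*$ and $k\ne\ell$, the quantity $\mathbb E_j\psi_k$ is negligible whenever $j=1$ or $j\ne h(k)$. For $\eta t\le T'$ this is Lemma 11.

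Now let $s=\eta t>T'$, and assume the claim at earlier times. Since time $\lceil T/\eta\rceil$, the updated weight of $\ell$ has been at least $\pi_1^*-o(1)$, and every other updated weight at most $\pi_1^*-\rho+o(1)$. Hence, for $k\ne\ell$,
$$\lambda_\ell\le1-\pi_1^*s+T+s^2+o(1),\qquad\lambda_k\ge1-T-(\pi_1^*-\rho)s-o(1).$$
We have $2T\le\rho s/5$ and $s\le\rho/5000+o(1)$. Therefore
$$\lambda_k-\lambda_\ell\ge\rho s/2,\qquad\lambda_\ell\ge1-s\ge0.999.\tag{21}$$
By (20) and Lemma 2(a), for every $j$ and every $k\ne\ell$,
$$\|\mu_\ell-\mu_j^*\|^2\le(\lambda_\ell^2+b^2+o(1))d,\qquad\|\mu_k-\mu_j^*\|^2=\big(\lambda_k^2+b^2\mathbf 1\{j\ne h(k)\}+o(1)\big)d.\tag{22}$$

If $j\ne h(k)$, these two distances differ by $\Omega(\sqrt d)$, and Lemma 1(c) gives the claim.

If $j=h(k)=1$, then $\mu_k$ has moved negligibly since time $\lceil T/\eta\rceil$. By (3), $\|\mu_\ell-\mu_1^*\|$ has not increased in that period. The gap from Lemma 11(iii) is thus still at least $\frac12\log d$, and Lemma 1(c) applies again. This proves the claim.

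At time $t_*$, (21) gives $\lambda_k^2\ge\lambda_\ell^2+1.9b^2$ for all $k\ne\ell$. By (22), the quantity $R$ of Lemma 10 exceeds $\max_j\|\mu_\ell-\mu_j^*\|$ by $\Omega(\sqrt d)$. Also $R\ge0.99\sqrt d\ge D+0.98\sqrt d$. Lemma 10 applies with $\epsilon=0.98$, and $0.98^2/9>1/10$. ∎

## D Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* For large $C$ and $d$, the hypotheses imply $\tau\le1$, hence $n\le d^2$. They also imply $2T\le T'$. Work on the event of Section C.1. Lemma 11(iii) holds at time $t_e=\lceil T/\eta\rceil$. Put $t_f=\lceil3m\log d/\eta\rceil$.

We show by induction that for $t_e\le t\le t_f$, every $j$, and every $k\ne\ell_j$,
$$\pi_{\ell_j}\ge d^{-3},\qquad\|\mu_k-\mu_j^*\|\ge\|\mu_{\ell_j}-\mu_j^*\|+\tfrac12\log d.$$
Suppose this holds before time $t>t_e$. Then the corresponding $\mathbb E_j\psi_k$ have been negligible. Put $y=(1-\eta/m)^{t-t_e}$. Up to negligible errors,
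$$\pi_{\ell_j}^{(t)}=1/m,\qquad\mu_{\ell_j}^{(t)}-\mu_j^*=y\,(\mu_{\ell_j}^{(t_e)}-\mu_j^*),\tag{23}$$
and all other means are where they were at $t_e$. This proves the induction step for $k\notin\{\ell_1,\dots,\ell_m\}$.

Now let $k=\ell_{j'}$ with $j'\ne j$. In (20) we have $y_k=\mu_{j'}^*$, and $\lambda_k\ge(1-T')y$ up to a negligible error. By (7),
$$\|\lambda_kz_k+\mu_{j'}^*-\mu_j^*\|^2\ge y^2d-2T'd-O(\sqrt{d\log d})+0.9\Delta^2\ge y^2d+0.8\Delta^2.$$
Consequently,
$$\|\mu_k-\mu_j^*\|\ge y\sqrt d+\frac{\Delta^2}{4\sqrt d}-O(\log d),\qquad\|\mu_{\ell_j}-\mu_j^*\|\le y\sqrt d+O(\log d).$$
Since $\Delta^2/\sqrt d\ge\log^2d$, the induction closes.

At time $t_f$ we have $y=O(d^{-3})$. The log-sum inequality and (23) give
$$\mathcal L^{(t_f)}\le\frac1m\sum_j\Big(\log\frac1{m\pi_{\ell_j}}+\frac12\|\mu_{\ell_j}-\mu_j^*\|^2\Big)\le\frac1d.$$
Lemma 1(a) extends this to all later times. ∎

*Proof of Proposition 4.* We use the classical potential argument for multiplicative updates [1]. It does not need $L=o(d)$.

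By scaling, $\Pr(\|z_i\|\le\epsilon\sqrt d)\ge\epsilon^d\Pr(\|z_i\|\le\sqrt d)\ge\epsilon^d/3$. So with probability $1-o(1)$, each $S_j$ contains an index $i_j$ with $\|z_{i_j}\|\le\epsilon\sqrt d$. By (2), these means move $o(\sqrt d)$ during the first $t$ steps.

At each of these steps, $\pi_{i_j}'/\pi_{i_j}\ge\pi_j^*\,\mathbb E_j[\phi(\mu_{i_j};x)/p(x)]$. Apply Jensen's inequality, and use $\mathbb E_j\log\phi(\mu_j^*;x)\ge\mathbb E_j\log p^*(x)$. This gives
$$\sum_j\pi_j^*\log\frac{\pi_{i_j}'}{\pi_{i_j}}\ge\mathcal L-\log m-(\epsilon^2/2+o(1))d.$$
Over $t$ steps the left side sums to at most $\log n$. By Lemma 1(a),
$$\mathcal L^{(t)}\le\frac{\log n}t+\log m+(\epsilon^2/2+o(1))d\le\epsilon^2d$$
for large $d$. ∎
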